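# A short convergence proof for two smooth support vector machines for ε-insensitive regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, Chen, Ko, Lee and Chen solve ε-support vector regression with squared loss by applying a smoothing Newton algorithm to either of two systems of equations. Their main result is that the algorithm converges globally and quadratically, with no condition on the data. We give a short, self-contained proof by elementary calculus. Averaging the Jacobian along the segment from the solution to the current point gives a global error bound. Near the solution the Jacobian is constant on this segment, so the linearization has no remainder. These two facts replace the Mountain Pass Theorem and the theory of semismooth functions. The proof covers both systems for initial smoothing parameters $0<\alpha_0\le\varepsilon$, the range in which they are smooth. It also covers a smooth extension of them for every $\alpha_0>0$.

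**Keywords** Support vector regression · ε-insensitive loss · Smoothing Newton algorithm · Error bound · Quadratic convergence

## 1 Introduction

Support vector regression fits a function to training data $(A_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,m$, while ignoring errors below a tolerance $\varepsilon>0$. Errors are therefore measured by $|t|_\varepsilon=\max\{0,|t|-\varepsilon\}$. For a linear model, collect the weights and the bias in $\omega\in\mathbb R^{n+1}$ and put $\bar A_i=(A_i,1)$. Given $C>0$, the training problem with squared loss is

$$
\min_{\omega}\ F(\omega):=\frac12\|\omega\|^2+\frac C2\sum_{i=1}^m\bigl|\bar A_i^T\omega-y_i\bigr|_\varepsilon^2. \tag{1}
$$

Since $F$ is strongly convex, it has a unique minimizer $\omega^*$. Its gradient is only piecewise affine, so the classical Newton method does not apply.

Lee, Hsieh and Huang [6] smooth the loss with a fixed parameter and minimize the resulting approximation of $F$. Gu, Chen, Ko, Lee and Chen [4] instead treat the smoothing parameter $\alpha$ as an unknown. They construct two systems, $H_\phi(\alpha,\omega)=0$ and $H_\psi(\alpha,\omega)=0$, and solve them by a smoothing Newton algorithm. Their main result [4, Theorems 4.1 and 4.2] is that the iterates converge to $(0,\omega^*)$ from every starting vector $\omega^0$, and that both the iterates and the smoothing parameters converge quadratically. They prove boundedness of the iterates by coercivity and the Mountain Pass Theorem. For the rate they use strong semismoothness and refer to an argument of Huang, Zhang and Wu [5].

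The shortest alternative known to us goes through the general theory of Qi, Sun and Zhou [9], where this type of algorithm originates. One shows that the iterates stay in an invariant set and that their accumulation points are solutions. One then needs bounded level sets, nonsingular generalized Jacobians at the solution, and strong semismoothness. Later analyses of related smoothing methods [2,7] also rely on semismoothness, as does the analysis by Yin and Li [10] of a different Newton method for (1).

In this paper, we prove the result of [4] from one formula, the fundamental theorem of calculus on the segment from the solution to the current point. It gives a global error bound, which accounts for the boundedness of the iterates and the convergence of the whole sequence. Near the solution it also gives the error after a Newton step exactly, and both quadratic rates can be read off from that expression. We need no invariant set, subsequences, generalized Jacobians, semismoothness or Lipschitz estimate for the Jacobian. No result of the papers above is used.

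Several ingredients are known. The splitting of the loss into two plus functions appears in [6], and the scaled form of the smoothing function is that of Chen and Mangasarian [1]. Proposition 4.1 is the usual Armijo argument, as in [9], and the order of the steps in Theorem 4.2 also follows [9]. Exact linearization of piecewise affine maps underlies the finite termination results of Fischer and Kanzow [3] and Mangasarian [8]. Chen, Yu, Han and Ma [2, Proposition 3.1] compute that a homogeneous smoothing function has zero remainder at the origin, and use this to verify strong semismoothness. Our observation is that here the *entire smoothed system* has zero remainder at the solution, and that this follows from the same formula as the error bound.

Section 2 writes the two systems in a common form, and Sect. 3 proves the key lemma. Section 4 establishes global and quadratic convergence, and Sect. 5 treats kernels. Throughout, $[t]_+=\max\{0,t\}$, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $H'$ is the Jacobian of $H$. We write

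$$
z=(\alpha,\omega),\qquad z^*=(0,\omega^*),\qquad U=\{z\in\mathbb R^{n+2}:\alpha>0\},\qquad e=(1,0,\dots,0)^T.
$$

## 2 The two smooth support vector machines

Let $0<\alpha\le\varepsilon$ and $p\ge2$. The smoothing functions of [4] are

$$
\phi_\varepsilon(x,\alpha)=
\begin{cases}
0 & \text{if } |x|\le\varepsilon-\alpha,\\
\frac1{6\alpha}(|x|-\varepsilon+\alpha)^3 & \text{if } \varepsilon-\alpha<|x|<\varepsilon+\alpha,\\
(|x|-\varepsilon)^2+\frac13\alpha^2 & \text{if } |x|\ge\varepsilon+\alpha,
\end{cases}
$$

and $\psi_{\varepsilon,p}(x,\alpha)=\alpha\rho_p\bigl((|x|-\varepsilon)/\alpha\bigr)$, where

$$
\rho_p(s)=
\begin{cases}
0 & \text{if } s\le-1,\\
\frac1{p-1}\left[\frac{(p-1)(s+1)}p\right]^p & \text{if } -1<s<\frac1{p-1},\\
s & \text{if } s\ge\frac1{p-1}.
\end{cases}
$$

The first machine smooths $F$ and then takes the gradient, while the second smooths $\nabla F$. With $x_i=\bar A_i^T\omega-y_i$, they lead to

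$$
H_\phi(z)=\begin{bmatrix}\alpha\\ \omega+\frac C2\sum_{i=1}^m\nabla_x\phi_\varepsilon(x_i,\alpha)\bar A_i\end{bmatrix},\qquad
H_\psi(z)=\begin{bmatrix}\alpha\\ \omega+C\sum_{i=1}^m\psi_{\varepsilon,p}(x_i,\alpha)\operatorname{sgn}(x_i)\bar A_i\end{bmatrix}.
$$

(The expanded gradient in [4, (17)] is printed with $C$ in place of $C/2$.)

To treat both at once, define the affine functions

$$
r_i(\omega)=\bar A_i^T\omega-y_i-\varepsilon,\qquad r_{m+i}(\omega)=y_i-\bar A_i^T\omega-\varepsilon,\qquad i=1,\dots,m,
$$

and let $a_j=\nabla r_j$. All sums over $j$ run from $1$ to $2m$. Then $F(\omega)=\frac12\|\omega\|^2+\frac C2\sum_j[r_j(\omega)]_+^2$, so

$$
\omega^*+C\sum_j[r_j(\omega^*)]_+\,a_j=0. \tag{2}
$$

For any function $\rho$ satisfying

$$
\rho\in C^1(\mathbb R),\qquad \rho'\ge0,\qquad \rho(s)=[s]_+\ \text{ for } |s|\ge1, \tag{3}
$$

we define

$$
H(z)=\begin{bmatrix}\alpha\\ \omega+C\sum_j\alpha\,\rho\bigl(r_j(\omega)/\alpha\bigr)a_j\end{bmatrix},\qquad z\in U. \tag{4}
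$$

**Lemma 2.1** *For every $p\ge2$, the function $\rho_p$ satisfies (3). For $0<\alpha\le\varepsilon$, the map (4) equals $H_\psi$ if $\rho=\rho_p$, and equals $H_\phi$ if $\rho=\rho_2$.*

*Proof* The middle piece of $\rho_p$ has derivative $[(p-1)(s+1)/p]^{p-1}\ge0$. Its values and slopes match those of the outer pieces at $-1$ and at $\frac1{p-1}\le1$. This gives (3).

If $\alpha\le\varepsilon$, then $\rho_p\bigl((-|x|-\varepsilon)/\alpha\bigr)=0$, and so

$$
\psi_{\varepsilon,p}(x,\alpha)\operatorname{sgn}(x)=\alpha\rho_p\Bigl(\frac{x-\varepsilon}\alpha\Bigr)-\alpha\rho_p\Bigl(\frac{-x-\varepsilon}\alpha\Bigr).
$$

This proves the claim for $H_\psi$. Differentiating $\phi_\varepsilon$ gives $\frac12\nabla_x\phi_\varepsilon(x,\alpha)=\psi_{\varepsilon,2}(x,\alpha)\operatorname{sgn}(x)$, so $H_\phi$ is $H_\psi$ with $p=2$. □

## 3 The common system of smooth equations

From now on, $H$ is given by (4) with any $\rho$ satisfying (3). It is continuously differentiable on $U$. Put $s_j(z)=r_j(\omega)/\alpha$ and $\chi(s)=\rho(s)-s\rho'(s)$. Then

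$$
H'(z)=J(u,v):=\begin{bmatrix}1&0\\ C\sum_jv_ja_j& I+C\sum_ju_ja_ja_j^T\end{bmatrix},\qquad u_j=\rho'(s_j(z)),\quad v_j=\chi(s_j(z)). \tag{5}
$$

The pair $(\rho',\chi)$ is continuous, and by (3),

$$
(\rho',\chi)=(0,0)\ \text{ on }(-\infty,-1],\qquad (\rho',\chi)=(1,0)\ \text{ on }[1,\infty). \tag{6}
$$

**Lemma 3.1** *There are a constant $M>0$ and an open ball $V$ centered at $z^*$ with the following properties.*

(a) *For every $z\in U$, the matrix $H'(z)$ is invertible, $\|H'(z)^{-1}\|\le M$, and*

$$
M^{-1}\|z-z^*\|\le\|H(z)\|\le M\|z-z^*\|.
$$

(b) *For every $z\in U\cap V$, we have $H(z)=H'(z)(z-z^*)$.*

*Proof* (a) By continuity and (6), $\rho'$ and $|\chi|$ are bounded by some $L$. Hence every $H'(z)$ lies in the compact convex set

$$
\mathcal J=\bigl\{J(u,v):u\in[0,L]^{2m},\ v\in[-L,L]^{2m}\bigr\}.
$$

Each $J\in\mathcal J$ is block triangular with positive definite diagonal blocks, and is therefore invertible. By compactness, there is an $M$ with $\|J\|\le M$ and $\|J^{-1}\|\le M$ for all $J\in\mathcal J$.

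Let $z\in U$, and put $z_t=z^*+t(z-z^*)\in U$ for $0<t\le1$. By (3), $\kappa:=\sup_s|\rho(s)-[s]_+|$ is finite, and $|\alpha\rho(r/\alpha)-[r]_+|\le\kappa\alpha$ for all $r\in\mathbb R$ and $\alpha>0$. Together with (2), this shows that $H(z_t)\to0$ as $t\downarrow0$. Thus

$$
H(z)=\Bigl(\int_0^1H'(z_t)\,dt\Bigr)(z-z^*). \tag{7}
$$

The averaged matrix lies in $\mathcal J$, which proves (a).

(b) Choose $V$ so small that, throughout $V$,

$$
r_j(\omega)>\alpha\ \text{ if } r_j(\omega^*)>0,\qquad r_j(\omega)<-\alpha\ \text{ if } r_j(\omega^*)<0.
$$

This is possible because these finitely many strict inequalities hold at $z^*$. Let $z\in U\cap V$, so that $z_t\in U\cap V$ for $0<t\le1$.

If $r_j(\omega^*)\ne0$, then $s_j(z_t)$ stays in one of the two half-lines in (6). If $r_j(\omega^*)=0$, then $s_j(z_t)=t\,r_j(\omega)/(t\alpha)$ does not depend on $t$. By (5), $H'(z_t)=H'(z)$ for all $t\in(0,1]$, and (7) becomes (b). □

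## 4 The smoothing Newton algorithm

We now state [4, Algorithm 4.1] for the map $H$. Our $\mu(z)$ is written $\alpha_0\beta(z)$ there. The undefined symbols $\gamma$ and $\lambda_k$ in [4, (25)] are read as $\tau$ and $\theta_k$.

**Algorithm 4.1**

**Step 0** Fix $\delta,\tau\in(0,1)$, $\sigma\in(0,\frac12)$ and $z^0=(\alpha_0,\omega^0)\in U$ with $\eta:=\tau\alpha_0<1$. Put $k=0$ and

$$
c=2\sigma(1-\eta)\in(0,1),\qquad \Gamma(z)=\|H(z)\|^2,\qquad \mu(z)=\eta\min\{1,\Gamma(z)\}.
$$

**Step 1** Terminate if $H(z^k)=0$.

**Step 2** Compute $d(z^k)$, where $d(z):=H'(z)^{-1}\bigl(\mu(z)e-H(z)\bigr)$.

**Step 3** Take as $\theta_k$ the largest $\theta\in\{1,\delta,\delta^2,\dots\}$ that satisfies, at $z=z^k$,

$$
\Gamma(z+\theta d(z))\le(1-c\theta)\Gamma(z). \tag{8}
$$

**Step 4** Put $z^{k+1}=(\alpha_{k+1},\omega^{k+1})=z^k+\theta_kd(z^k)$, increase $k$ by one, and return to Step 1.

On $U$ we have $\Gamma(z)\ge\alpha^2>0$, and hence $0<\mu(z)<\alpha_0$. By the first row of (5), the first component of $z+\theta d(z)$ is

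$$
(1-\theta)\alpha+\theta\mu(z). \tag{9}
$$

So all iterates and trial points have first component in $(0,\alpha_0]$, and Step 1 never terminates the run. By Lemma 2.1, if $\alpha_0\le\varepsilon$, the choices $\rho=\rho_2$ and $\rho=\rho_p$ produce exactly the iterates of [4] for $H_\phi$ and $H_\psi$.

**Proposition 4.1** *For every nonempty compact set $K\subset U$, there is a $\bar\theta\in(0,1]$ such that (8) holds for all $z\in K$ and $\theta\in[0,\bar\theta]$. In particular, Algorithm 4.1 is well defined, and $\theta_k\ge\delta\bar\theta$ whenever $z^k\in K$.*

*Proof* The map $d$ is continuous on $U$, and $z+\theta d(z)\in U$ for $\theta\in[0,1]$ by (9). Hence

$$
g(z,\theta):=\nabla\Gamma(z+\theta d(z))^Td(z)+c\,\Gamma(z)
$$

is continuous on $U\times[0,1]$. Since $\alpha\le\|H(z)\|$ and $\mu(z)\le\eta\|H(z)\|$,

$$
g(z,0)=2\alpha\mu(z)-2\Gamma(z)+c\,\Gamma(z)\le-2(1-\sigma)(1-\eta)\Gamma(z)<0.
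$$

By compactness, $g<0$ on $K\times[0,\bar\theta]$ for some $\bar\theta\in(0,1]$. Integrating in $\theta$ gives (8). The choice $K=\{z^k\}$ shows that Step 3 can always be carried out. The bound on $\theta_k$ holds because $(\delta\bar\theta,\bar\theta]$ contains one of $1,\delta,\delta^2,\dots$. □

**Theorem 4.1** *Let $H$ be given by (3) and (4). This includes $H_\phi$, and $H_\psi$ for every $p\ge2$, when $\alpha_0\le\varepsilon$. Then the sequence $\{z^k\}$ generated by Algorithm 4.1 is bounded and converges to $z^*$. In particular, $\omega^k$ converges to the unique solution of (1).*

*Proof* By (8), $\Gamma(z^k)$ decreases to a limit $\Gamma_\infty\ge0$. Lemma 3.1(a) gives

$$
\|z^k-z^*\|^2\le M^2\,\Gamma(z^k).
$$

So $\{z^k\}$ is bounded, and it remains to show that $\Gamma_\infty=0$.

Suppose that $\Gamma_\infty>0$. Then $\alpha_0$ and all $\mu(z^k)$ are at least $\eta\min\{1,\Gamma_\infty\}>0$, and by (9) so are all $\alpha_k$. The iterates thus lie in a compact subset of $U$. Proposition 4.1 gives $\Gamma(z^k)\le(1-c\delta\bar\theta)^k\,\Gamma(z^0)\to0$, a contradiction. □

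**Theorem 4.2** *In the setting of Theorem 4.1, for all sufficiently large $k$ we have $\theta_k=1$ and*

(a) $\|z^{k+1}-z^*\|\le M^3\|z^k-z^*\|^2$;

(b) $\alpha_{k+1}\le M^4\alpha_k^2$.

*Proof* By Theorem 4.1 and Lemma 3.1(a), $z^k\in V$ and $M^4\Gamma(z^k)\le1-c$ for all large $k$. For such $k$, substituting Lemma 3.1(b) into Step 2 gives

$$
z^k+d(z^k)-z^*=\mu(z^k)\,H'(z^k)^{-1}e. \tag{10}
$$

The right side has norm at most $M\mu(z^k)$, and $\mu(z^k)\le\Gamma(z^k)$. By Lemma 3.1(a),

$$
\Gamma\bigl(z^k+d(z^k)\bigr)\le M^4\Gamma(z^k)^2\le(1-c)\Gamma(z^k).
$$

Hence $\theta_k=1$, and $\alpha_{k+1}=\mu(z^k)$ by (9). Now (10) and Lemma 3.1(a) yield

$$
\|z^{k+1}-z^*\|\le M\alpha_{k+1}\le M\,\Gamma(z^k)\le M^3\|z^k-z^*\|^2\le M^5\alpha_k^2,
$$

where the last inequality uses the first one at the preceding index. This chain contains both (a) and (b). □

This completes the proof of the main result of [4]. The following remarks are not needed for it.

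**Remark 4.1** The proof allows training points on the boundary of the ε-tube, that is, indices with $r_j(\omega^*)=0$. If there are none, then $H'(z)e=e$ on $U\cap V$ by (5) and (6). In that case (10) shows that $\omega^k=\omega^*$ exactly for all large $k$.

**Remark 4.2** Step 0 in [4] does not list the condition $\alpha_0\le\varepsilon$, but the condition is implicit there. The function $\phi_\varepsilon$ is introduced only for $\alpha<\varepsilon$, and the proof of [4, Lemma 3.2] uses $\psi_{\varepsilon,p}(0,\alpha)=0$, which means $\alpha\le\varepsilon$. For $\alpha>\varepsilon$, the literal formula $\psi_{\varepsilon,p}(x,\alpha)\operatorname{sgn}(x)$ jumps at $x=0$, and the theorem can fail for it.

For example, take $m=n=1$, $A_1=0$, $y_1=\varepsilon=0.1$, $C=100$, $p=2$, $\alpha_0=1$ and $\tau=\frac12$. Then $\omega^*=0$. Let $b$ be the bias component of $\omega$, and let $\alpha\ge\frac12$. At $b=0.1$ the literal $H_\psi$ has no Jacobian. For $b\ne0.1$ its last component has modulus at least $7.9$, because

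$$
\psi_{\varepsilon,2}(x,\alpha)\ge\frac{(\alpha-0.1)^2}{4\alpha}\ge0.08.
$$

So a run either breaks down or has $\Gamma(z^k)>1$, $\mu(z^k)=\frac12$ and $\alpha_k\in[\frac12,1]$ for all $k$. In the second case $\omega^k$ cannot tend to $\omega^*$. Otherwise the tail of $\{z^k\}$ would lie in a compact set near which $H_\psi$ is continuously differentiable with invertible Jacobian, and the argument of Proposition 4.1 would force $\Gamma(z^k)\to0$.

The extension (4) has no jump, and Theorems 4.1 and 4.2 hold for it with every $\alpha_0>0$.

## 5 The case of a nonlinear kernel

For a kernel $\mathcal K$, the model of [4, Sect. 5] is problem (1) with $\omega\in\mathbb R^{m+1}$ and with $\bar A_i$ replaced by

$$
\bigl(\mathcal K(A_i,A_1),\dots,\mathcal K(A_i,A_m),1\bigr)^T.
$$

A reduced kernel keeps only some of the first $m$ entries. We have assumed nothing about the vectors $\bar A_i$, so Theorems 4.1 and 4.2 apply unchanged to full and reduced kernels, whether or not $\mathcal K$ is positive semidefinite.

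## References

1. Chen, C., Mangasarian, O.L.: A class of smoothing functions for nonlinear and mixed complementarity problems. Comput. Optim. Appl. **5**, 97–138 (1996)
2. Chen, C., Yu, D., Han, D., Ma, C.: A non-monotone smoothing Newton algorithm for solving the system of generalized absolute value equations. arXiv:2111.13808 (2021)
3. Fischer, A., Kanzow, C.: On finite termination of an iterative method for linear complementarity problems. Math. Program. **74**, 279–292 (1996)
4. Gu, W., Chen, W.-P., Ko, C.-H., Lee, Y.-J., Chen, J.-S.: Two smooth support vector machines for ε-insensitive regression. Comput. Optim. Appl. **70**, 171–199 (2018)
5. Huang, Z.-H., Zhang, Y., Wu, W.: A smoothing-type algorithm for solving system of inequalities. J. Comput. Appl. Math. **220**, 355–363 (2008)
6. Lee, Y.-J., Hsieh, W.-F., Huang, C.-M.: ε-SSVR: a smooth support vector machine for ε-insensitive regression. IEEE Trans. Knowl. Data Eng. **17**, 678–685 (2005)
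7. Liang, L., Sun, D., Toh, K.-C.: A squared smoothing Newton method for semidefinite programming. arXiv:2303.05825 (2023)
8. Mangasarian, O.L.: A finite Newton method for classification. Optim. Methods Softw. **17**, 913–929 (2002)
9. Qi, L., Sun, D., Zhou, G.: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. **87**, 1–35 (2000)
10. Yin, J., Li, Q.: A semismooth Newton method for support vector classification and regression. arXiv:1903.00249 (2019)
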